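# Online Learnable Classes are Large-Margin Non-Mercer Kernel Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

Large margins are the classic explanation for learning in infinite dimension, yet it is unclear how much of learning they explain. Very simple learnable classes have no margin under any Mercer kernel. In this article we ask what happens when the kernel may be asymmetric, so that it reproduces a pair of Banach spaces. We prove that a binary concept class is online learnable if and only if it has a positive margin in a uniformly convex Banach space. The representation is exact, the modulus of convexity has the optimal quadratic order, and all constants depend only on the Littlestone dimension. Consequently, every online learnable binary class is learned by a kernel Perceptron. The construction splits a class into finitely many layers and glues together one $\ell^q$ space per layer. We also deduce from known estimates that the corresponding statements fail for PAC learning and for partial concepts.

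## 1 Introduction

A standard way to learn a concept class is to map it into a linear space where it has a large margin. It is natural to ask whether this method is universal. For Hilbert spaces it is not (Ben-David et al., 2002). Linear prediction is, however, also learnable in many Banach spaces, and Ashlagi et al. (2026) asked whether margin-based learning always reduces to linear classification in one of them.

Their answer is negative for real-valued classes. They construct a class whose sample complexity grows faster than any polynomial as the margin tends to zero, which cannot happen in a learnable Banach space. That argument needs infinitely many scales. It leaves open the basic case of an ordinary binary class, where a single positive margin would be enough.

In this paper we settle that case. Our main result is that **for online learning of binary classes, Banach kernel machines are universal**. A class has finite Littlestone dimension exactly when it consists of large-margin halfspaces of a uniformly convex space. For PAC learning, universality fails already in VC dimension two.

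Our starting point is the view that Wright and Gonzalez (2021) take of attention. They treat a score on two different domains as the reproducing kernel of a pair of Banach spaces, with a feature space that contains monomials of every degree. We apply this view to the score $\kappa(x,h)=h(x)$ between points and concepts. Our feature space contains all polynomials in the labels $h(x)$. The kernel uses only the linear ones, but the others make it possible to construct the norm.

Section 2 reviews online learning and earlier embedding results. Section 3 defines the kernel representations we seek, and Section 4 introduces the feature space. Section 5 states the main theorem and derives the Perceptron. Section 6 examines other learning models, and Section 7 concludes.

## 2 Background and Related Work

### 2.1 Online Learning and Littlestone Dimension

Let $\mathcal X$ be a nonempty set and $\mathcal H\subseteq\{-1,1\}^{\mathcal X}$ a nonempty class. Consider a complete binary tree with a point of $\mathcal X$ at each internal node and the labels $\pm1$ on its two outgoing edges. The tree is *shattered* if every root-to-leaf path agrees with some concept. The Littlestone dimension $\operatorname{Ldim}(\mathcal H)$ is the supremum of the depths of shattered trees, with $\operatorname{Ldim}(\emptyset)=-1$.

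This dimension is the optimal deterministic mistake bound (Littlestone, 1988), and it is at least the VC dimension. When it is finite, splitting a nonempty class by the label of one point always leaves a part of strictly smaller dimension.

### 2.2 Margin Embeddings and Their Generalizations

#### 2.2.1 Hilbert and $L^p$ embeddings

Ben-David et al. (2002) showed that bounded VC dimension does not give a Euclidean margin. The $p$-norm Perceptron (Grove et al., 2001) handles any finite class, but with an exponent that grows with the size of the class. Lu et al. (2024) study embeddings into $L^p$-type spaces under a metric entropy hypothesis. No $L^p$ space with $1<p<\infty$ suffices for our problem, even in Littlestone dimension two (Appendix A).

#### 2.2.2 General Banach embeddings

Large-margin halfspaces of a Banach space are PAC learnable at every margin exactly when the space has nontrivial Rademacher type (Gurvits, 2001). The corresponding condition for online learning is superreflexivity, meaning that some equivalent norm is uniformly convex (Pisier, 1975; Sridharan and Tewari, 2010).

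The closest positive result that we know is the universality of mirror descent (Srebro et al., 2011). It supplies a regularizer that is bounded on the hypothesis set and uniformly convex with respect to a second norm, determined by the data. It does not supply one learnable space that holds the concepts while its dual holds the points.

The distinction is familiar in operator theory. A weakly compact operator factors through a reflexive space (Davis et al., 1974), but reflexivity gives no learning bound. A super weakly compact operator need not factor through a superreflexive space (Beauzamy, 1976). Our proof must therefore use more than a regret bound, and it relies on the combinatorics of binary labels.

## 3 Concept classes as reproducing kernels

We use the two-domain definition adopted by Wright and Gonzalez (2021) from Lin et al. (2019) and Xu and Ye (2019).

**Definition 1 (Reproducing kernel Banach spaces).** Let $\mathcal B_{\mathcal X}$ and $\mathcal B_{\mathcal H}$ be Banach spaces of real functions on $\mathcal X$ and $\mathcal H$, with a nondegenerate bilinear pairing. They are a pair of reproducing kernel Banach spaces (RKBS's) with kernel $\kappa$ if $\kappa(\cdot,h)\in\mathcal B_{\mathcal X}$, $\kappa(x,\cdot)\in\mathcal B_{\mathcal H}$, and
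$$\langle f,\kappa(x,\cdot)\rangle=f(x),\qquad \langle\kappa(\cdot,h),v\rangle=v(h)$$
for all $x,h$, $f\in\mathcal B_{\mathcal X}$ and $v\in\mathcal B_{\mathcal H}$. The pair is *dual* if the pairing identifies $\mathcal B_{\mathcal X}$ isometrically with $\mathcal B_{\mathcal H}^*$.

**Definition 2 (Margin).** The class $\mathcal H$ has margin $\gamma$ in a Banach space $W$ if there are maps $\Psi$ from $\mathcal H$ to the unit ball of $W$ and $\Phi$ from $\mathcal X$ to the unit ball of $W^*$ such that
$$h(x)\,\langle\Psi(h),\Phi(x)\rangle\ge\gamma\qquad\text{for all }x,h.$$

**Remark 1.** Every class has margin one in $\ell^1(\mathcal H)$. A margin is informative only together with a condition on the geometry of $W$.

A space is *uniformly convex* if for each $\epsilon>0$ there is $\delta(\epsilon)>0$ such that any two points of the unit ball at distance at least $\epsilon$ have a midpoint of norm at most $1-\delta(\epsilon)$. We call a norm *$L$-smooth* if
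$$\tfrac12\big(\|u+v\|+\|u-v\|\big)\le 1+L\|v\|^2\qquad\text{whenever }\|u\|=1. \tag{1}$$

The dual of an $L$-smooth space is uniformly convex. Indeed, for $f,f'$ in the dual unit ball and $t>0$, (1) gives $\|f+f'\|+t\|f-f'\|\le2+2Lt^2$. Taking $t=\epsilon/(4L)$ shows that we may use
$$\delta(\epsilon)=\epsilon^2/(16L). \tag{2}$$
In particular, an $L$-smooth Banach space is reflexive.

## 4 A Feature Space for Littlestone Classes

Let $K\subseteq\{-1,1\}^{\mathcal X}$. A function $F:K\to\mathbb R$ *depends on* $S\subseteq\mathcal X$ if $F(g)$ is determined by the pattern $g|_S$. Write $\mathcal J(K)$ for the space of functions that depend on a finite set. These are exactly the polynomials in the coordinate functions $\pi_x(g)=g(x)$. We set $\mathcal J(\emptyset)=\{0\}$.

**Definition 3 (Feature norms).** For $\theta>0$ and $F\in\mathcal J(K)$, let
$$\|F\|_{[\theta]}=\inf\sum_i |S_i|^\theta\,\|F_i\|_\infty .$$
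The infimum is over finite decompositions $F=\sum_iF_i$ on $K$, where $F_i$ depends on a nonempty finite set $S_i$.

These norms increase with $\theta$, dominate $\|\cdot\|_\infty$, and satisfy $\|\pi_x\|_{[\theta]}\le1$. They need not be smooth. We will repair them using the following layers.

**Proposition 1.** *Suppose $\operatorname{Ldim}(\mathcal H)\le d$ with $d\ge1$, and put $r=d+1$ and $M=2(r+1)^{d+1}$. There are classes*
$$K_0\supseteq K_1\supseteq\dots\supseteq K_{d+1}=\emptyset$$
*with $\mathcal H\subseteq K_0$ and $\operatorname{Ldim}(K_0)\le d$, such that for $0\le j\le d$:*

*(a) each $g\in K_j\setminus K_{j+1}$ is determined within $K_j$ by its labels on at most $r$ points;*

*(b) a pattern on a finite set that is shared by at least $M$ members of $K_j$ is also realized in $K_{j+1}$.*

*Proof.* Let $K_0$ consist of all $f\in\{-1,1\}^{\mathcal X}$ that agree with some member of $\mathcal H$ on each set of at most $r$ points. Let $K_{j+1}$ consist of all $f$ that agree with at least *two* members of $K_j$ on each such set. Membership in $K_j$ is a conjunction of conditions on patterns of size at most $r$. Every such pattern of a member of $K_{j+1}$ occurs in $K_j$, so $K_{j+1}\subseteq K_j$. Part (a) is immediate.

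A tree of depth $r$ shattered by $K_0$ would be shattered by $\mathcal H$, so $\operatorname{Ldim}(K_0)\le d$. If $K_{j+1}$ shatters a tree of depth at most $r$, then each path agrees with two members of $K_j$. Extending each leaf by a point where they differ gives a deeper tree shattered by $K_j$. By induction $\operatorname{Ldim}(K_j)\le d-j$, and hence $K_{d+1}=\emptyset$.

For (b), let $V$ consist of $M$ members sharing the pattern. While some point splits $V$ into two parts that both have size greater than $|V|/(r+1)$, replace $V$ by a part of smaller Littlestone dimension. This stops within $d$ steps, with $|V|\ge2(r+1)$.

Let $f$ be the pointwise majority vote of the final $V$. It has the given pattern. At each point, at most $|V|/(r+1)$ members disagree with $f$. On any $r$ points, therefore, at least $|V|/(r+1)\ge2$ members agree with it. Thus $f\in K_{j+1}$. ∎

**Remark 2.** The passage from $K_j$ to $K_{j+1}$ is a quantitative Cantor–Bendixson derivative. The majority argument is the "good set" argument of Malliaris and Shelah (2014). Related enlargements of Littlestone classes appear in Chase and Freitag (2020) and Ghazi et al. (2021).

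## 5 Online learnable classes as kernel machines

### 5.1 The representation theorem

**Theorem 1.** *For a nonempty class $\mathcal H\subseteq\{-1,1\}^{\mathcal X}$, the following are equivalent.*

1. *$\mathcal H$ has finite Littlestone dimension.*
2. *The function $\kappa(x,h)=h(x)$ is the kernel of a dual pair of RKBS's in which the sections $\kappa(x,\cdot)$ and $\kappa(\cdot,h)$ are uniformly bounded and $\mathcal B_{\mathcal H}$ is $L$-smooth for some $L$.*
3. *$\mathcal H$ has a positive margin in a uniformly convex Banach space.*

*If $\operatorname{Ldim}(\mathcal H)\le d$ with $d\ge1$, one can take margin $1/(2d+2)$ and $L\le(Cd)^{4d+6}$, where $C$ is an absolute constant.*

*Proof.* See Appendix B. ∎

We outline the construction. A norm is equivalent to an $L$-smooth one when martingales in it grow at the square-root rate. We prove such a bound for the feature norms, but with a loss: increments are measured in $\|\cdot\|_{[\theta]}$ and their sum in $\|\cdot\|_{[\theta/2]}$.

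The layers remove this loss. A function that has bounded feature norm on $K_j$ and vanishes on $K_{j+1}$ is bounded in $\ell^q$, for a large finite $q$. Once a good norm has been built on $K_{j+1}$, the difference between the exponents $\theta$ and $\theta/2$ on $K_j$ can therefore be absorbed into an $\ell^q$ term. Martingales in $\ell^q$ grow at the square-root rate too.

**Remark 3.** The resulting space is an iterated twisted sum of $\ell^q$ spaces, in the sense of Enflo et al. (1975) and Kalton and Peck (1979). Such sums preserve superreflexivity, but in general they do not preserve (1). The quadratic order in (2) is the best possible in any space of dimension at least two (Nordlander, 1960).

### 5.2 A universal kernel Perceptron

Take the pair from Theorem 1, for which $\|\kappa(\cdot,h)\|\le1$ and $\|\kappa(x,\cdot)\|\le D:=2d+2$. For $v\in\mathcal B_{\mathcal H}\setminus\{0\}$, let $\iota(v)\in\mathcal B_{\mathcal X}$ be the unit functional with $\langle\iota(v),v\rangle=\|v\|$, and put $\iota(0)=0$.

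The Perceptron starts at $v=0$ and predicts with $f=\iota(v)$. On an example $(x,y)$ with $yf(x)\le0$, it adds $y\,\kappa(x,\cdot)$ to $v$. As in Banach representer theorems, the predictor is the dual image of a finite kernel expansion.

**Corollary 1.** *Suppose some $f^*$ with $\|f^*\|_{\mathcal B_{\mathcal X}}\le1$ satisfies $y_tf^*(x_t)\ge\rho>0$ for every $t$. Then the Perceptron makes at most $(4L+1)D^2/\rho^2$ updates. This applies to every $f^*\in\mathcal H$ with $\rho=1$.*

*Proof.* We use the usual potential argument. Consider an update by $u=y\kappa(x,\cdot)$ at $v\ne0$. We have $\|v-u\|\ge\langle\iota(v),v-u\rangle\ge\|v\|$. By (1), the increment $\Delta=\|v+u\|-\|v\|$ is at most $2LD^2/\|v\|$, and also $|\Delta|\le D$. So $\|v\|^2$ grows by at most $(4L+1)D^2$, which is also true at $v=0$. After $m$ updates,
$$m\rho\le\langle f^*,v\rangle\le D\sqrt{(4L+1)m}.\qquad∎$$

This bound is much larger than the optimal $d$. The corollary is a statement about the reach of the Perceptron, and it makes no claim of efficiency.

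## 6 Does the equivalence extend to other learning models?

One might hope that every VC class has a margin in a space of nontrivial type. One might also hope to extend Theorem 1 to *partial* concepts, for which labels and the margin condition are required only where the concept is defined. Both extensions fail.

**Theorem 2.**

*(a) There is a binary class of VC dimension at most two that has no positive margin in any Banach space of nontrivial type.*

*(b) There is a partial class, learnable online with one mistake, that has no positive margin in any uniformly convex space.*

*Proof.* See Appendix C. ∎

These are short deductions, and their analytic content is due to Lafforgue (2008, 2009) and Mendel and Naor (2014). The class in (b) is an instance of the metric balls with a gap studied by Ashlagi et al. (2026).

## 7 Conclusion

We showed that finite Littlestone dimension is the same as a positive margin in a uniformly convex space. Kernels on pairs of Banach spaces therefore account for all online learnable binary classes, although they do not account for all PAC learnable ones. Questions that remain include (1) whether $L$ and the inverse margin can both be polynomial in $d$, (2) which VC classes have a margin in a space of nontrivial type, and (3) for which classes the map $\iota$ can be computed efficiently.

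## Appendix A. Littlestone classes lead beyond $L^p$ spaces

We recall a standard spectral obstruction. Take the disjoint union of projective planes of all prime orders $m$. Each line defines a concept, positive exactly on that line. Two points determine a line, so the Littlestone dimension is at most two.

In the plane of order $m$, let $A\xi(\ell)$ be the mean of $\xi$ on the line $\ell$ minus its mean on the whole plane. With uniform probability measures, $A$ has norm $\sqrt m/(m+1)$ on $L^2$, and norm at most two on $L^1$ and $L^\infty$. By interpolation, its norm on $L^p$ tends to zero for each $1<p<\infty$. By Fubini's theorem the same holds for $L^p$-valued functions.

A margin of $\gamma$ gives $\langle\Psi(\ell),A\Phi(\ell)\rangle\ge\gamma$ for every line, because a line contains at most half of the points. So this class has no positive margin in any of these spaces.

## Appendix B. Proof of Theorem 1

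Throughout, $d\ge1$, logarithms are natural, and $C$ denotes an absolute constant that may change from line to line.

### B.1 Preliminaries

Let $\varepsilon_1,\varepsilon_2,\dots$ be independent uniform signs. A **tree** in a normed space is a finite sequence $v_1,\dots,v_n$ in which $v_i$ is a function of $\varepsilon_1,\dots,\varepsilon_{i-1}$. Its **square sum** is $Q=\sum_i\|v_i\|^2$. The **tree constant** of the norm is
$$\sup\Big\{\mathbb E\Big\|\sum_i\varepsilon_iv_i\Big\| : Q\le1\text{ on every path}\Big\}.$$

For $q\ge2$, the $\ell^q$ norm satisfies $\frac12(\|u+v\|^2+\|u-v\|^2)\le\|u\|^2+(q-1)\|v\|^2$ (Ball et al., 1994). Its tree constant is therefore at most $\sqrt q$.

The next lemma is a version of the renorming theorem of Pisier (1975). We prove the form we need, using a level-set argument as in Fabian et al. (1983).

**Lemma 1.** *If $\|\cdot\|$ has tree constant at most $\tau$, where $\tau\ge1$, then there is a $432\tau^2$-smooth norm $N$ with $\|\cdot\|\le N\le2\|\cdot\|$.*

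*Proof.* Consider any tree. Terms of norm greater than one contribute at most $Q$ to the norm of the sum. Replace them by zero and cut the rounds into blocks, opening a new block whenever the next term would take the current block's square sum above one.

Two consecutive blocks have total square sum greater than one, so there are at most $1+2Q$ blocks. Conditionally on the past when it opens, each block contributes expected norm at most $\tau$. Thus $\mathbb E\|\sum\varepsilon_iv_i\|\le\tau+3\tau\,\mathbb EQ$. Applying this to $(2\tau v_i)$ gives
$$\mathbb E\Big\|\sum\varepsilon_iv_i\Big\|\le\tfrac12+\Lambda\,\mathbb EQ,\qquad\Lambda=6\tau^2.$$

Define
$$U(u)=\sup_{\text{trees}}\Big(\mathbb E\Big\|u+\sum\varepsilon_iv_i\Big\|-\Lambda\,\mathbb EQ\Big).$$
This function is even, convex and 1-Lipschitz, and $\|u\|\le U(u)\le\|u\|+\frac12$. Joining two trees under a root $v$ shows that
$$\tfrac12\big(U(u+v)+U(u-v)\big)\le U(u)+\Lambda\|v\|^2. \tag{B.1}$$
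Let $N$ be the norm with unit ball $\{U\le1\}$. Then $\|\cdot\|\le N\le2\|\cdot\|$. By convexity and $U(0)\le\frac12$, the bound $U(w)\le1+t$ with $t\ge0$ implies $N(w)\le1+2t$.

Fix $u$ with $N(u)=1$, so that $U(u)=1$. A subgradient $\varphi$ of $U$ at $u$ has $\|\varphi\|\le1$ and $\varphi(u)\ge\frac12$. If $\varphi(z)=0$, then $U(u-z)\ge1$. Hence (B.1) gives $U(u+z)\le1+2\Lambda\|z\|^2$, and so $N(u+z)\le1+4\Lambda\|z\|^2$.

For $\|v\|\le\frac14$, write $v=\alpha u+z$ with $\varphi(z)=0$. Then $|\alpha|\le2\|v\|\le\frac12$ and $\|z\|\le3\|v\|$, so
$$N(u\pm v)\le1\pm\alpha+\frac{4\Lambda\|z\|^2}{1\pm\alpha}\le1\pm\alpha+72\Lambda N(v)^2.$$
Averaging proves (1). For $\|v\|>\frac14$, use $N(u\pm v)\le1+N(v)\le1+4N(v)^2$. ∎

### B.2 Functions supported on one layer

On a single layer, the $\ell^q$ norm lies between two feature norms.

**Lemma 2.** *Let $0<\beta\le1/(8d)$ and $q=8d/\beta$. If $F\in\mathcal J(K_j)$ vanishes on $K_{j+1}$, then*
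$$\text{(a)}\quad\|F\|_{\ell^q(K_j)}\le3\|F\|_{[\beta]},\qquad\qquad\text{(b)}\quad\|F\|_{[1/(2q)]}\le6\|F\|_{\ell^q(K_j)}.$$

*Proof.* (a) We use Maurey's sampling method. By scaling, suppose $F=\sum F_i$ with $\sum|S_i|^\beta\|F_i\|_\infty\le1$. Fix $0<t\le1$ and put $s=\lceil(4/t)^{1/\beta}\rceil$, so that $s\ge4^{8d}$.

The terms with $|S_i|>s$ have total supremum norm at most $s^{-\beta}\le t/4$. The other terms sum to $\mathbb EG$, where $G$ is a random function that is bounded by one and depends on at most $s$ points.

Let $\bar G$ be the average of $s$ independent copies of $G$. These copies involve at most $s^2$ points, on which $K_j$ has at most $(s^2+1)^d$ patterns by Sauer's lemma. Symmetrization and the maximal inequality for finitely many Rademacher sums give
$$\mathbb E\|\bar G-\mathbb EG\|_\infty\le2\sqrt{\frac{2\log(2(s^2+1)^d)}s}\le\sqrt{\frac{24d\log s}s}\le s^{-1/8}\le\frac t4.$$
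Fix an outcome with $\|F-\bar G\|_\infty\le t/2$.

On $K_{j+1}$ we have $|\bar G|\le t/2$. If $|F(g)|>t$, then $|\bar G(g)|>t/2$, so the pattern of $g$ on the sampled points does not occur in $K_{j+1}$. By Proposition 1(b), fewer than $M$ members of $K_j$ share that pattern. Since $M\le s^d$,
$$\#\{g:|F(g)|>t\}\le M(s^2+1)^d\le s^{4d}\le(8/t)^{q/2}.$$
As $\|F\|_\infty\le1$, it follows that
$$\sum_g|F(g)|^q\le\int_0^1qt^{q-1}(8/t)^{q/2}\,dt=2\cdot8^{q/2}\le3^q.$$

(b) Suppose $\|F\|_{\ell^q}=1$. For $k\ge0$, let $F_k$ equal $F$ where $2^{-k-1}<|F|\le2^{-k}$, and zero elsewhere. Only finitely many $F_k$ are nonzero. The support of $F_k$ consists of at most $2^{(k+1)q}$ members of $K_j\setminus K_{j+1}$. By Proposition 1(a), $F_k$ depends on at most $r2^{(k+1)q}$ points. Since $q\ge r$,
$$\|F\|_{[1/(2q)]}\le r^{1/(2q)}\sum_{k\ge0}2^{(k+1)/2}\,2^{-k}\le6.\qquad∎$$

### B.3 Martingales in the feature norms

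The proof below combines the coding of a learner by its mistakes (Ben-David et al., 2009) with chaining over random subsamples, an idea from Alon et al. (2021). Here we must also control the number of points on which each link of the chain depends.

**Lemma 3.** *Let $\operatorname{Ldim}(K)\le d$ and $0<\theta\le\frac14$. If $(F_i)$ is a tree in $\mathcal J(K)$ with $\sum_i\|F_i\|_{[\theta]}^2\le1$ on every path, then*
$$\mathbb E\Big\|\sum_i\varepsilon_iF_i\Big\|_{[\theta/2]}\le Cd/\theta^2.$$

*Proof.* Put $\beta=\theta/2\le\frac18$, and let $n$ be the depth of the tree.

**Reduction to single terms.** Divide the tree by four. Let $a_i=2^{-\ell_i}$ be the smallest power of two strictly greater than $\max\{\|F_i\|_{[\theta]},\,1/(4\sqrt n)\}$. Then $\ell_i\ge1$, the number $a_i$ is determined by the earlier signs, and $\sum a_i^2\le1$ on every path.

Each $F_i/a_i$ is a convex combination of functions $G$ that depend on a nonempty set $S$ and satisfy $\|G\|_\infty\le|S|^{-\theta}$. Sampling one such function at each node and applying Jensen's inequality, we may assume that $F_i=a_iG_i$ with $G_i$ of this form.

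It now suffices to prove the following claim. If $s\ge2$, each $G_i$ depends on a set $S_i$ of at most $s$ points, and $\|G_i\|_\infty\le1$, then
$$\mathbb E\Big\|\sum_i\varepsilon_ia_iG_i\Big\|_{[\beta]}\le Cd\,s^\beta\log s. \tag{B.2}$$
Indeed, the terms with $2^{k-1}\le|S_i|<2^k$ have $\|G_i\|_\infty\le2^{-(k-1)\theta}$. Applying (B.2) to each group, with the other terms set to zero, gives a total of at most $Cd\sum_{k\ge1}k2^{-k\theta/2}\le Cd/\theta^2$.

**Learners on subsamples.** Order each $S_i$. Extend $G_i$ to $\{-1,1\}^{\mathcal X}$ by assigning zero to patterns on $S_i$ that do not occur in $K$.

Littlestone's standard optimal algorithm stores a list of labeled points. At each $x$, it predicts the label whose consistent subclass of $K$ has larger dimension, breaking ties in a fixed way. A *correction at $x$* appends $x$ with the label opposite to the current prediction. If all corrections agree with one $g\in K$, there are at most $d$ of them.

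Let $\omega_1,\dots,\omega_n$ be independent uniform variables on $[0,1]$, independent of the signs. Define nested sets of rounds by
$$R_0=\emptyset,\qquad R_\ell=\{i:\omega_i\le4^\ell a_i^2\}\quad(\ell\ge1).$$
Then $\mathbb E|R_\ell|\le4^\ell$, and always $i\in R_{\ell_i}$.

For each $g\in K$ and each level $\ell$, run one copy of the algorithm. Let $f^g_{\ell,i}$ be its hypothesis at the start of round $i$. If $i\in R_\ell$ and this hypothesis differs from $g$ on $S_i$, correct it at the first point of difference. At level zero the hypothesis is always the initial one, $f_0$.

Telescoping over the levels $0,\dots,\ell_i$ gives
$$\sum_i\varepsilon_ia_iG_i(g)=\sum_i\varepsilon_ia_iG_i(f_0)+\sum_{\ell\ge1}\big(A_\ell(g)+B_\ell(g)\big), \tag{B.3}$$
where the last sum is finite and
$$A_\ell(g)=\sum_{i:\,\ell_i\ge\ell}\varepsilon_ia_i\big[G_i(f^g_{\ell,i})-G_i(f^g_{\ell-1,i})\big],\qquad B_\ell(g)=\sum_{i:\,\ell_i=\ell}\varepsilon_ia_i\big[G_i(g)-G_i(f^g_{\ell,i})\big].$$

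The first term on the right of (B.3) is constant in $g$, and its expected absolute value is at most one. As functions of $g$, both $A_\ell$ and $B_\ell$ depend on $\bigcup_{i\in R_\ell}S_i$. Each nonzero term of $B_\ell(g)$ causes a correction at level $\ell$, so
$$\|B_\ell\|_\infty\le2d\,2^{-\ell}. \tag{B.4}$$

**A uniform bound on $A_\ell$.** Fix $\ell\ge1$. Record a correction as $(m,u)$ if it occurs in the learner's $m$th sampled round, at the $u$th point of that round's set. A *code* $c$ is a pair of lists, one for level $\ell$ and one for level $\ell-1$, each with at most $d$ records from $\{1,2,\dots\}\times\{1,\dots,s\}$.

Any code can be replayed without reference to a target. In each sampled round, perform the first applicable record, if there is one. This yields hypotheses $f^c_{\ell,i}$ and $f^c_{\ell-1,i}$ that are determined by the signs and uniform variables before round $i$. Put
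$$b_i^c=\mathbf 1[\ell_i\ge\ell]\;a_i\big[G_i(f^c_{\ell,i})-G_i(f^c_{\ell-1,i})\big],\qquad \nu^c=\#\{i\in R_{\ell-1}:b_i^c\ne0\}.$$
With $\lambda=2^{\ell}/4$, we claim that
$$\mathbb E\exp\Big(\pm\lambda\sum_i\varepsilon_ib_i^c-\nu^c\Big)\le2. \tag{B.5}$$

To see this, condition on the past in a round with $b_i^c\ne0$, and let $p_i=4^{\ell-1}a_i^2\le\frac14$. Since $|b_i^c|\le2a_i$, averaging over $\varepsilon_i$ contributes a factor of at most $e^{2\lambda^2a_i^2}=e^{p_i/2}$. If $\ell\ge2$, averaging over $\omega_i$ independently contributes $1-p_i(1-e^{-1})\le e^{-p_i/2}$. The process is then a supermartingale. If $\ell=1$, then $\nu^c=0$ and $\sum p_i\le1$ on every path, so the expectation is at most $e^{1/2}$. This proves (B.5).

Give a code the weight $w(c)=\prod(4sm^2)^{-1}$, with the product over its records. The weights sum to at most $(1-\pi^2/24)^{-2}\le4$. Hence
$$Z=\sum_cw(c)\sum_\pm\exp\Big(\pm\lambda\sum_i\varepsilon_ib_i^c-\nu^c\Big)$$
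satisfies $\mathbb EZ\le16$.

Now fix an outcome and a target $g\in K$, and let $c$ record the actual corrections for $g$. If $i\in R_{\ell-1}\subseteq R_\ell$ and $b_i^c\ne0$, the two hypotheses differ on $S_i$, so at least one of them is corrected. Thus $\nu^c\le2d$. Also $w(c)\ge(4sY^2)^{-2d}$, where $Y=1+|R_\ell|$. Since $g$ was arbitrary,
$$\lambda\|A_\ell\|_\infty\le\log(1+Z)+2d+2d\log(4sY^2). \tag{B.6}$$

**Summing the levels.** The function $A_\ell+B_\ell$ depends on at most $sY$ points. By (B.4) and (B.6),
$$\|A_\ell+B_\ell\|_{[\beta]}\le C\,2^{-\ell}s^\beta\,Y^{1/8}\big(\log(1+Z)+d\log(sY)\big).$$
We have $\log(1+Z)\le\sqrt Z$, $\log Y\le8Y^{1/8}$ and $\mathbb EY\le2\cdot4^\ell$. By the Cauchy–Schwarz and Jensen inequalities, the expectation of the right side is at most $Cd\,s^\beta(\log s)\,2^{-\ell/2}$. Summing over $\ell$ in (B.3) proves (B.2). ∎

### B.4 Main Proof

We restate the principal implication with its normalization made explicit.

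**Theorem 1, Revisited.** *If $\operatorname{Ldim}(\mathcal H)\le d$, then $\kappa(x,h)=h(x)$ is the kernel of a dual pair of RKBS's with*
$$\|\kappa(\cdot,h)\|_{\mathcal B_{\mathcal X}}\le1,\qquad\|\kappa(x,\cdot)\|_{\mathcal B_{\mathcal H}}\le2d+2,$$
*in which $\mathcal B_{\mathcal H}$ is $(Cd)^{4d+6}$-smooth.*

*Proof.* Take the classes $K_j$ of Proposition 1. Set $\theta_{d+1}=1/(4d)$ and $\theta_j=\theta_{j+1}/(32d)$. For $j=d+1,\dots,0$, we construct a norm $|\cdot|_j$ on $\mathcal J(K_j)$ that has a finite tree constant $\tau_j$ and satisfies
$$\|F\|_{[\theta_j]}\le|F|_j,\qquad|\pi_x|_j\le d+1-j. \tag{B.7}$$
For $j=d+1$ the space is zero, and $\tau_{d+1}=0$.

**The next norm.** Suppose $|\cdot|_{j+1}$ has been constructed. Write $\theta=\theta_{j+1}$ and $q=16d/\theta$. Then $\theta_j=1/(2q)$, and Lemma 2 applies with $\beta=\theta/2$. A prime will denote restriction to $K_{j+1}$.

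For $\eta\in\{\theta,\theta/2\}$, define the seminorm
$$N_\eta(F)=|F'|_{j+1}+\inf\big\{\|G\|_{[\eta]}+6\|P\|_{\ell^q} : G,P\in\mathcal J(K_j),\ F=G+P,\ P'=0\big\},$$
and put $|\cdot|_j=N_\theta$. Lemma 2(b) gives the first inequality in (B.7), so $|\cdot|_j$ is a norm. Taking $P=0$ gives the second.

**Changing the exponent costs only a constant.** We claim that
$$N_\theta\le20\,N_{\theta/2}. \tag{B.8}$$
Take a decomposition $F=G+P$ with $P'=0$, and let $\zeta>0$. By (B.7) at level $j+1$, the function $F'$ has a decomposition as in Definition 3 with $\theta$-cost at most $|F'|_{j+1}+\zeta$. Extend each term to $K_j$ by assigning zero to patterns that do not occur in $K_{j+1}$. This changes neither its set nor its supremum norm. We obtain $\tilde G\in\mathcal J(K_j)$ with
$$\tilde G'=F',\qquad\|\tilde G\|_{[\theta]}\le|F'|_{j+1}+\zeta.$$

The difference $G-\tilde G$ vanishes on $K_{j+1}$. By Lemma 2(a),
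$$\|G-\tilde G\|_{\ell^q}\le3\|G\|_{[\theta/2]}+3\|\tilde G\|_{[\theta]}.$$
The decomposition $F=\tilde G+(P+G-\tilde G)$ therefore gives
$$N_\theta(F)\le20|F'|_{j+1}+18\|G\|_{[\theta/2]}+6\|P\|_{\ell^q}+19\zeta.$$
Letting $\zeta\to0$ and taking the infimum proves (B.8).

**The tree constant.** Let $(F_i)$ be a tree with $\sum N_\theta(F_i)^2<1$ on every path. Choose a nearly optimal decomposition $F_i=G_i+P_i$ at each of its finitely many nodes. Then each of
$$\sum_i|F_i'|_{j+1}^2,\qquad\sum_i\|G_i\|_{[\theta]}^2,\qquad\sum_i\big(6\|P_i\|_{\ell^q}\big)^2$$
is at most one on every path. Apply the induction hypothesis, Lemma 3 and the $\ell^q$ bound to these three trees. This gives
$$\mathbb E\,N_{\theta/2}\Big(\sum_i\varepsilon_iF_i\Big)\le\tau_{j+1}+Cd/\theta^2+\sqrt q.$$
By (B.8) and scaling, $\tau_j\le20\tau_{j+1}+Cd/\theta_{j+1}^2$. This completes the induction. Since $\theta_{j+1}=(32d)^j\theta_1$,
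$$\tau_0\le Cd\sum_{j=0}^d20^j\,\theta_{j+1}^{-2}\le Cd\,\theta_1^{-2}\le Cd^3(32d)^{2d}.$$

**The reproducing pair.** Apply Lemma 1 to $|\cdot|_0$, and let $E$ be the completion of $\mathcal J(K_0)$ in the new norm. It is $L$-smooth with $L\le(Cd)^{4d+6}$. By (B.7), $\|\pi_x\|_E\le2d+2$. For $h\in\mathcal H$, the evaluation $e_h(F)=F(h)$ extends to a functional of norm at most one.

Let $E_1$ be the closed span of the $\pi_x$, and define
$$\mathcal B_{\mathcal H}=E_1\big/\{v\in E_1:e_h(v)=0\text{ for all }h\in\mathcal H\},\qquad\mathcal B_{\mathcal X}=\mathcal B_{\mathcal H}^*.$$
Inequality (1) passes to $E_1$. It also passes to the quotient, because in a reflexive space every coset has a representative of the same norm.

An element $v\in\mathcal B_{\mathcal H}$ is determined by the function $h\mapsto e_h(v)$. An element $f\in\mathcal B_{\mathcal X}$ is determined by the function $x\mapsto\langle f,\pi_x\rangle$, since the $\pi_x$ span a dense subspace. Under these identifications, $\pi_x=\kappa(x,\cdot)$ and $e_h=\kappa(\cdot,h)$, and both reproducing identities hold by definition. ∎

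This proves (1) ⇒ (2) in Theorem 1. For (2) ⇒ (3), take $W=\mathcal B_{\mathcal X}$, which is uniformly convex by Section 3, and rescale the kernel sections. The bounds above give margin $1/(2d+2)$.

The implication (3) ⇒ (1) is the classical finite-tree argument. Suppose $\mathcal H$ has margin $\gamma$ in a uniformly convex space and shatters a tree of depth $n\ge1$. Assign to each leaf the vector $\Psi(h)$ of a consistent concept, and to each internal node the midpoint of its children.

Testing against $\Phi(x)$, where $x$ is the point at a node, shows that its children have norms at least $\gamma$ and are at distance at least $2\gamma$. So a parent's norm is at most $1-\delta(2\gamma)$ times the larger of its children's norms. Applied repeatedly below a child of the root, this gives $\gamma\le(1-\delta(2\gamma))^{n-1}$, which bounds $n$. ∎

## Appendix C. Proof of Theorem 2

We first state the two published results that we use. All averages are uniform.

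**Lemma 4 (Lafforgue, 2009, the fast Fourier transform estimate over $\mathbb Q_2$).** *For every Banach space $E$ of nontrivial type there are $C_E,\alpha>0$ such that, for all $n\ge1$ and $\xi:(\mathbb Z/2^n)^2\to E$,*
$$\mathbb E_{a,b}\Big\|\mathbb E_x\big[\xi(x,ax+b)-\xi(x,ax+b+2^{n-1})\big]\Big\|^2\le C_Ee^{-\alpha n}\,\mathbb E_{x,y}\|\xi(x,y)\|^2.$$

**Lemma 5 (Lafforgue, 2008; Mendel and Naor, 2014).** *There are finite regular graphs $\Gamma_n$ of fixed degree, with $|\Gamma_n|\to\infty$, that have the following property. For every uniformly convex $W$ there is $C_W$ such that, for all $n$ and $\xi:\Gamma_n\to W$,*
$$\mathbb E_{u,v}\|\xi(u)-\xi(v)\|^2\le C_W\,\mathbb E_{u\sim v}\|\xi(u)-\xi(v)\|^2.$$

*Proof of Theorem 2(a).* Take the disjoint union of the planes $(\mathbb Z/2^n)^2$. Each line $y=ax+b$ in one of them defines a concept, positive exactly on that line.

Three shattered points would lie on one line. Number them so that $x_2-x_1$ has the least 2-adic valuation among the differences of first coordinates. Then $x_3-x_1=c(x_2-x_1)$ for some $c$, and hence $y_3-y_1=c(y_2-y_1)$. Every line through the first two points therefore contains the third. So the VC dimension is at most two.

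Suppose the class has margin $\gamma$ in a space $W$ of nontrivial type. Nontrivial type passes to duals, so Lemma 4 applies to $\xi=\Phi$. For each $(a,b)$, the vector inside the norm has pairing at least $2\gamma$ with the image of that line under $\Psi$. Thus $4\gamma^2\le C_{W^*}e^{-\alpha n}$ for every $n$, and $\gamma=0$. ∎

*Proof of Theorem 2(b).* Take a disjoint copy of $\Gamma_n$ for each pair $(n,k)$ of positive integers. For a vertex $w$ in that copy, let $h_w$ be positive within distance $k$ of $w$. Let it be negative beyond distance $3k$ and on all other copies, and undefined elsewhere.

A learner predicts $-1$ until its first mistake, at some $x_0$. It then predicts $+1$ exactly within distance $2k$ of $x_0$. By the triangle inequality it makes no further mistakes.

Suppose the class has margin $\gamma$ in a uniformly convex space $W$. Let $P$ be the lazy random walk on $\Gamma_n$, and let $\xi\in L^2(\Gamma_n;W)$ have mean zero and norm one. On directed edges, $(u,v)\mapsto\xi(u)$ and $(u,v)\mapsto\xi(v)$ are unit vectors. By Lemma 5 and Jensen's inequality, their distance is at least $C_W^{-1/2}$.

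The spaces $L^2(W)$ are uniformly convex with a common modulus (Day, 1941), and $P\xi$ is a conditional expectation of the midpoint of these two vectors. Hence $\|P\xi\|\le1-c$, with $c>0$ independent of $n$.

In the copy indexed by $(n,k)$, apply this contraction $k$ times to $\xi(w)=\Psi(h_w)-\mathbb E_v\Psi(h_v)$, which has norm at most two. Let $\mu_{n,k}$ be the largest fraction of vertices in a ball of radius $3k$. The margin condition gives $\langle P^k\xi(x),\Phi(x)\rangle\ge\gamma-\mu_{n,k}$ for every vertex $x$. Therefore
$$\gamma-\mu_{n,k}\le2(1-c)^k.$$
Letting $n\to\infty$ and then $k\to\infty$ gives $\gamma=0$. ∎
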